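\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{Lit}{Literature}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hth}{\hat{\vartheta}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\sint}{\stackrel{\mbox{\tiny$\bullet$}}{}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Sharp Conditions for Pointwise Risk Aversion Asymptotics of Optimal Portfolios}
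\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study power utility from terminal wealth in arbitrage-free markets with continuous prices and a continuous filtration. Nutz proved that the optimal portfolio tends to zero in a local $L^2$-sense as risk aversion grows and that, under finite entropy, its rescaling tends to the optimizer for exponential utility. We show that in both limits the portfolio can oscillate between $-\infty$ and $+\infty$, almost everywhere on an initial time interval, and we find the sharp moment conditions on martingale densities which exclude this. For the first limit, the threshold is $L(\log\log L)^{1/2}$ in general and $L(\log\log\log L)^{1/2}$ in complete markets. For the second, it is $L\log L\,(\log\log\log L)^{1/2}$ in complete markets. In incomplete markets it is an integral test for the density of the minimal entropy martingale measure, and finiteness of all moments does not suffice.
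\end{abstract}

\section{Introduction}

This paper concerns an agent who maximizes the expected utility $\frac1p x^p$ of terminal wealth, in an arbitrage-free market with continuous prices and a continuous filtration. Let $\hpi(p)$ be the optimal fraction of wealth held in the risky assets. Nutz~\cite{Nutz.12} proved that $\hpi(p)\to0$ as the relative risk aversion $1-p$ tends to infinity. If an equivalent martingale measure of finite entropy exists, he also proved that $(1-p)\hpi(p)\to\hth$, the optimal strategy for exponential utility. Both limits hold in a local $L^2$-sense, and no further integrability is needed.

An $L^2$-limit averages over dates and states. We ask whether one can also \emph{fix the date and the state} and conclude that all sufficiently risk averse agents hold a small position. The answer is negative, even in a complete market with one stock of unit volatility. In our examples, for almost every state and almost every date in an initial period, the optimal portfolio oscillates between $-\infty$ and $+\infty$ as $p\to-\infty$. The initial period can be any proper fraction of the horizon.

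We then determine how much integrability of a martingale density $Y_T=dQ/dP$ is needed to guarantee convergence almost everywhere. The table shows the quantity which has to be $Q$-integrable; only large values of $Y_T$ matter.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
 & complete markets & all markets\\ \hline
$\hpi(p)\to0$ & $\sqrt{\log\log\log Y_T}$ & $\sqrt{\log\log Y_T}$\\
$(1-p)\hpi(p)\to\hth$ & $\log Y_T\,\sqrt{\log\log\log Y_T}$ & $e^{h(\log Y_T)}$, \ $\int^\infty\frac{da}{h(a)}<\infty$
\end{tabular}
\end{center}
In the first row, $Q$ is any one equivalent local martingale measure. In the second, it is the one of minimal entropy, and $h$ is convex and increasing. Each entry is sufficient and each is sharp: we give a counterexample for every increasing function of smaller order in the first three cases, and for every $h$ with a divergent integral in the last. In particular, completeness matters for pointwise convergence, although it plays no role in the $L^2$-theory.

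The positive results are maximal inequalities in the risk aversion parameter. They rest on the convexity of the dual opportunity process in the risk tolerance. The examples use rare events whose impact is felt only at a certain level of risk aversion, and they let the critical level change rapidly over time.

Section~\ref{se:prelim} fixes the setting and Section~\ref{se:main} states the results and discusses earlier work. Section~\ref{se:tools} introduces the process on which the proofs are based, and Section~\ref{se:aux} contains the maximal inequalities. Convergence is proved in Section~\ref{se:conv}, and the examples are built in Section~\ref{se:div}.

\section{Preliminaries}\label{se:prelim}

We write $\log_1y=\log(y\vee e)$ and $\log_{k+1}=\log_1\circ\log_k$ for the iterated logarithms. The constant $C$ may change from line to line. A localizing sequence is an increasing sequence of stopping times which a.s.\ equals $T$ eventually.

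\subsection{The Optimization Problems}

Let $(\Omega,\cF_T,(\cF_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\cF_0$ trivial. The returns of $d$ assets are given by a continuous semimartingale $R$, the interest rate is zero, and $\sM$ is the set of equivalent local martingale measures for $R$. \emph{Throughout, we assume that $\sM\neq\emptyset$ and that all martingales are continuous.} Then $R=M+\int d\langle M\rangle\lambda$ for a local martingale $M$. The market is \emph{complete} if $\sM=\{Q\}$; in that case every $Q$-martingale is a constant plus a stochastic integral of $R$.

A \emph{wealth process} is a stochastic exponential $X=\mathcal E(\pi\sint R)$. For $p<0$, we denote by $\hpi(p)$ the strategy maximizing $E[\frac1pX_T^p]$; for its existence see \cite[Proposition~2.1]{Nutz.12}. We do not treat intermediate consumption. A random weight $D_T$ as in~\cite{Nutz.12} can be absorbed into $P$ and is omitted.

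Let $\sM^{ent}$ consist of those $Q\in\sM$ with $H(Q|P)=E^Q[\log(dQ/dP)]<\infty$. If this set is nonempty, it contains a unique measure $Q^E$ of minimal entropy, and
\begin{equation}\label{eq:memm}
 \log(dQ^E/dP)=H(Q^E|P)-(\hth\sint R)_T .
\end{equation}
Here $\hth$ is the optimal monetary investment for the utility $-e^{-x}$, and $\hth\sint R$ is a $Q^E$-martingale; see \cite{Frittelli.00} and \cite[Theorem~2.1]{KabanovStricker.02}.

\subsection{Integrands and Modes of Convergence}

Let $K$ be the trace of $\langle M\rangle$ and write $d\langle M\rangle=\Sigma\,dK$. We take integrands with values in the range of $\Sigma$, normed by $|z|=(z^\top\Sigma z)^{1/2}$, and ``a.e.'' refers to $P\otimes dK$. For a continuous semimartingale $X$, define the integrand $Z[X]$ by
\[
 d\langle X,R\rangle=\Sigma\,Z[X]\,dK .
\]
It is linear in $X$ and unaffected by equivalent changes of measure, and it satisfies $|Z[X]|^2dK\le d\langle X\rangle$.

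We use a version of $\hpi(p)$ which is continuous in $p\le-1$; see Corollary~\ref{co:version}. A family of integrands $z(p)$ converges to $z$ \emph{maximally} if
\[
 \lim_{p\to-\infty}\int_0^T\sup_{p'\le p}|z(p')-z|^2\,dK=0\quad P\text{-a.s.}
\]
This implies that $z(p)\to z$ a.e.

All counterexamples are \emph{Brownian markets}. By this we mean that $d=1$, that $dR=\lambda\,dt+dW$ for a Brownian motion $W$, and that the filtration is generated by a process which is a one- or two-dimensional Brownian motion under an equivalent measure. In the counterexamples, $T>1$ is arbitrary. We say that $z(p)$ \emph{oscillates} if, along the sequence $p_k=1-e^k$,
\[
 \limsup_{k\to\infty}z(p_k)=+\infty\quad\text{and}\quad\liminf_{k\to\infty}z(p_k)=-\infty\qquad\text{a.e.\ on }\Omega\times[0,1].
\]
This property does not depend on the choice of versions.

\section{Main Results}\label{se:main}

Below, $\psi:(0,\infty)\to[0,\infty)$ is an arbitrary nondecreasing function, and $o(\cdot)$ refers to the behavior at infinity.

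\subsection{The Limit of $\hpi(p)$}

\begin{Thm}\label{th:A}
\begin{enumerate}
\item If $E^Q\big[\sqrt{\log_2(dQ/dP)}\,\big]<\infty$ for some $Q\in\sM$, then $\hpi(p)\to0$ maximally.
\item If $\psi=o(\sqrt{\log_2})$, there is a Brownian market in which $E^Q[\psi(dQ/dP)]<\infty$ for some $Q\in\sM$ and $\hpi(p)$ oscillates.
\end{enumerate}
\end{Thm}

Completeness lowers the threshold by one logarithm.

\begin{Thm}\label{th:B}
\begin{enumerate}
\item If $\sM=\{Q\}$ and $E^Q\big[\sqrt{\log_3(dQ/dP)}\,\big]<\infty$, then $\hpi(p)\to0$ maximally.
\item If $\psi=o(\sqrt{\log_3})$, there is a complete Brownian market in which $E^Q[\psi(dQ/dP)]<\infty$ and $\hpi(p)$ oscillates.
\end{enumerate}
\end{Thm}

By continuity in $p$, these examples have the following property. At almost every $(\omega,t)\in\Omega\times[0,1]$, \emph{every real number} is the optimal portfolio weight for arbitrarily large values of the risk aversion.

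\begin{Lit}
Convergence to zero in $L^2_{loc}(M)$ is \cite[Theorem~3.1(ii)]{Nutz.12}, and it holds in all our examples. We know of no earlier pointwise result for this limit in general continuous-time models. For convergent sequences of utility functions, Jouini and Napp~\cite{JouiniNapp.04} study almost sure and $L^r$-stability in complete It\^o markets, and Carassus and R\'asonyi~\cite{CarassusRasonyi.07} prove convergence of the strategies in discrete time. In incomplete continuous-time markets, Kardaras and \v Zitkovi\'c~\cite{KardarasZitkovic.11} obtain convergence in probability of the terminal wealth. Mocha and Westray~\cite{MochaWestray.13} show $L^2(M)$-continuity of $\hpi(p)$ at finite $p$ when the mean-variance tradeoff has all exponential moments.
\end{Lit}

\subsection{The Limit of $(1-p)\hpi(p)$}

For the rescaled strategies, finite entropy narrowly fails to be enough in complete markets.

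\begin{Thm}\label{th:C}
\begin{enumerate}
\item If $\sM=\{Q\}$ and $E^Q\big[\log_1(dQ/dP)\sqrt{\log_3(dQ/dP)}\,\big]<\infty$, then $(1-p)\hpi(p)\to\hth$ maximally.
\item If $\psi=o(\log_1\sqrt{\log_3})$, there is a complete Brownian market in which $H(Q|P)<\infty$, $E^Q[\psi(dQ/dP)]<\infty$ and $(1-p)\hpi(p)$ oscillates.
\end{enumerate}
\end{Thm}

Without completeness, the gap is much wider.

\begin{Thm}\label{th:D}
Let $h:[0,\infty)\to[1,\infty)$ be convex and strictly increasing, and consider the condition
\begin{equation}\label{eq:hcond}
 \sM^{ent}\neq\emptyset\quad\text{and}\quad E^{Q^E}\big[\exp h\big(\log^+(dQ^E/dP)\big)\big]<\infty .
\end{equation}
\begin{enumerate}
\item If $\int_0^\infty da/h(a)<\infty$, then \eqref{eq:hcond} implies that $(1-p)\hpi(p)\to\hth$ maximally.
\item If $\int_0^\infty da/h(a)=\infty$, there is a Brownian market satisfying \eqref{eq:hcond} in which $(1-p)\hpi(p)$ oscillates.
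\end{enumerate}
\end{Thm}

Thus a lognormal upper tail of $dQ^E/dP$ is sufficient. On the other hand, the choice $h(a)=1+a\log(e+a)$ shows that $dQ^E/dP\in\bigcap_{r<\infty}L^r(P)$ is not.

\begin{Lit}
Convergence in $L^2_{loc}(M)$ under $\sM^{ent}\ne\emptyset$ is \cite[Theorem~3.2]{Nutz.12}. Xing~\cite[Theorem~1.20]{Xing.17} extends it to utilities which approach power utilities, with the time integral of the squared error tending to zero in probability. On the dual side, the convergence of $q$-optimal measures to $Q^E$ was studied under reverse H\"older inequalities by Grandits and Rheinl\"ander~\cite{GranditsRheinlander.02} and Mania and Tevzadze~\cite{ManiaTevzadze.03}. Those inequalities are uniform conditional bounds, whereas each of our conditions involves a single expectation.
\end{Lit}

\section{Tools and Ideas for the Proofs}\label{se:tools}

\subsection{A Convex Family of Supermartingales}

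We parametrize by the risk tolerance $\beta=1/(1-p)\in(0,1)$, so that our limit is $\beta\to0$. The opportunity process $L=L(p)$ is a continuous semimartingale with $0<L\le1$ and $L_T=1$. We need three known facts about it, from \cite[Propositions~3.4, 4.3 and~4.4]{Nutz.10} and \cite[Section~4]{Nutz.12}. First, $LX^p$ is a submartingale for every wealth process with $E[X_T^p]<\infty$, and it is a martingale for the optimal wealth process $\widehat X$. Second,
\begin{equation}\label{eq:dual}
 L_t^\beta=\esssup_{Y'\in\mathscr Y}E\big[(Y'_T/Y'_t)^{1-\beta}\big|\cF_t\big],
\end{equation}
where $\mathscr Y$ is a set of positive supermartingales which does not depend on $p$ and contains the density processes of all $Q\in\sM$. Third,
\begin{equation}\label{eq:strategy}
 \hpi(p)=\beta\big(\lambda+Z[L]/L\big).
\end{equation}

Fix $Q\in\sM$ with density process $Y$, write $E^Q_t=E^Q[\,\cdot\,|\cF_t]$, and set
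\[
 f(\beta):=(L(p)/Y)^\beta,\qquad f(0):=1,\qquad\eta:=\log^+Y_T .
\]

\begin{Lemma}\label{le:f}
\begin{enumerate}
\item The family $f(\beta)$ is convex in $\beta\in[0,1)$.
\item If $YU$ is the density process of an element of $\sM$, then $f(\beta)U^{1-\beta}$ is a $Q$-supermartingale. In particular, so is $f(\beta)$, and
\begin{equation}\label{eq:fbounds}
 E^Q_t[e^{-\beta\eta}]\le E^Q_t[Y_T^{-\beta}]\le f_t(\beta)\le Y_t^{-\beta}.
\end{equation}
\item If $X$ is a wealth process with $E[X_T^p]<\infty$, then $f(\beta)^{1/\beta}X^p$ is a $Q$-submartingale.
\item We have $\hpi(p)=Z[f(\beta)]/f(\beta)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By \eqref{eq:dual}, $f_t(\beta)$ is an essential supremum of conditional expectations of exponential functions of $\beta$. This representation also holds at $\beta=0$, and (i) follows. For (ii), the process
\[
 Yf(\beta)U^{1-\beta}=(L\widehat X^p)^\beta(\widehat XYU)^{1-\beta}
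\]
is a geometric mean of positive $P$-supermartingales, hence a $P$-supermartingale. Bayes' rule gives (iii). Finally, (iv) follows from \eqref{eq:strategy}, $Z[Y]=-\lambda Y$ and It\^o's formula.
\end{proof}

By convexity and \eqref{eq:fbounds}, extension from rational $\beta$ yields a strictly positive version of $f$ which is jointly continuous on $[0,T]\times(0,1)$. The left side of \eqref{eq:fbounds} is monotone in $\beta$, so Doob's inequality gives
\begin{equation}\label{eq:fto1}
 \lim_{\beta\to0}\,\sup_{t\le T}|f_t(\beta)-1|=0\quad\text{a.s.}
\end{equation}
Hence, for the positive results, it suffices to prove that $Z[f(\beta)]\to0$ or $Z[f(\beta)]/\beta\to\hth$ maximally.

\subsection{Where the Thresholds Come From}

The following heuristics are not used in the proofs. The variable $e^{-\beta\eta}$ passes from $0$ to $1$ when $\log(1/\beta)$ crosses $\log\eta=\log\log Y_T$. Consider an event of $Q$-probability $\eps$ on which $\log\eta$ ranges over an interval of length $N$. It affects about $N$ essentially different agents, and each of them hedges it with a position of $L^2$-size $\eps$.

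In an incomplete market these agents can be made to trade at disjoint times, so that the largest position has size $\eps\sqrt N$. In a complete market they hedge an ordered family of claims under one measure. This reduces the largest position to $\eps\sqrt{\log N}$. Theorem~\ref{th:D} has a different source. Its integral test decides whether the exponential optimizer can be turned, at small cost, into a strategy whose losses are bounded.

\section{Auxiliary Results}\label{se:aux}

\subsection{A Maximal Inequality for Concave Families}

The next proof uses a weighted energy. The underlying integration by parts is familiar from the estimates for derivatives of convex functions by K.~and M.~Shashiashvili~\cite{Shashiashvili.05}.

\begin{Lemma}\label{le:concave}
Let $w(s)$, $s\in[0,3]$, be bounded nonnegative continuous $Q$-submartingales which are concave in $s$. Then $Z[w(s)]$ has a version which is continuous in $s\in[1,2]$, and
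\[
 E^Q\int_0^T\sup_{1\le s\le2}|Z[w(s)]|^2\,dK\le81\,E^Q[w_T(1)^2].
\]
\end{Lemma}

\begin{proof}
Let $\omega(s)=s\wedge(3-s)$. For continuous piecewise linear $u,v$ on $[0,3]$, set
\[
 \cB(u,v)=\int_0^3(\omega^2u'v'+2uv)\,ds .
\]
We use the same form for vector-valued functions. Suppose that $u\ge0$ is concave. Then $\omega|u'|\le u\le3u(1)$, so $\cB(u,u)\le81u(1)^2$. If also $v\ge0$, then
\begin{equation}\label{eq:Bpos}
 \cB(u,v)=\int\omega^2v\,(-u'')(ds)+2\int(u-\omega\omega'u')\,v\,ds\ge0 .
\end{equation}

Take a finite grid $\Pi\supseteq\{0,1,2,3\}$ in $[0,3]$, with hat functions $e_s$. Let $w^\Pi=\sum_{s\in\Pi}w(s)e_s$ and $z^\Pi=\sum_{s\in\Pi}Z[w(s)]e_s$. By It\^o's formula,
\[
 d\cB(w^\Pi,w^\Pi)=2\sum_s\cB(w^\Pi,e_s)\,dw(s)+\sum_{s,s'}\cB(e_s,e_{s'})\,d\langle w(s),w(s')\rangle .
\]
The integrands in the first sum are bounded, and they are nonnegative by \eqref{eq:Bpos}. So this sum defines a submartingale. The second sum is at least $\cB(z^\Pi,z^\Pi)\,dK$, because $\cB$ is positive semidefinite and hence the parts orthogonal to $R$ contribute a nonnegative amount. Therefore
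\[
 E^Q\int_0^T\cB(z^\Pi,z^\Pi)\,dK\le81\,E^Q[w_T(1)^2].
\]
By Fatou's lemma, the same bound holds for the lower limit $b$ of $\cB(z^\Pi,z^\Pi)$ along the dyadic grids. As $\omega\ge1$ on $[1,2]$, we have
\[
 |Z[w(s)]|^2\le b\quad\text{and}\quad|Z[w(s)]-Z[w(s')]|^2\le b\,|s-s'|
\]
for dyadic $s,s'\in[1,2]$. We extend by continuity. Adding an arbitrary point $s$ to all grids shows that the extension at $s$ equals $Z[w(s)]$ a.e.
\end{proof}

\begin{Cor}\label{co:version}
The integrands $Z[f(\beta)]$ and $\hpi(p)$ have versions which are continuous in $\beta\in(0,1/2]$. If $\tau$ is a stopping time with $1/Y\le n$ on $[0,\tau]$, then for $k\ge2$,
\[
 E^Q\int_0^\tau\sup_{2^{-k}\le\beta\le2^{1-k}}|Z[f(\beta)]|^2\,dK\le81\,E^Q\Big[\big(n2^{-k}+E^Q_\tau[1\wedge2^{-k}\eta]\big)^2\Big].
\]
\end{Cor}

\begin{proof}
Apply Lemma~\ref{le:concave} to $w(s)=1+n2^{-k}s-f(2^{-k}s)^\tau$. The upper bound in \eqref{eq:fbounds} and $n^\beta\le1+n\beta$ show that $w\ge0$. The lower bound in \eqref{eq:fbounds} gives the estimate for $w_T(1)$. The versions for different $k$ and along a localizing sequence can be pasted together.
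\end{proof}

\begin{Cor}\label{co:small}
Let $g(\beta)$, $\beta\in[0,1)$, be continuous $Q$-supermartingales which are convex in $\beta$. Suppose that $0\le g(\beta)\le C_n\beta^{3/2}$ on $[0,\tau_n]$ for a localizing sequence $(\tau_n)$. Then $Z[g(\beta)]$ has a version which is continuous in $\beta\in(0,1/2]$, and $Z[g(\beta)]/\beta\to0$ maximally.
\end{Cor}

\begin{proof}
Lemma~\ref{le:concave} with $w(s)=C_n(3\cdot2^{-k})^{3/2}-g(2^{-k}s)^{\tau_n}$ yields
\[
 E^Q\int_0^{\tau_n}\sup_{2^{-k}\le\beta\le2^{1-k}}\beta^{-2}|Z[g(\beta)]|^2\,dK\le C\,C_n^2\,2^{-k},
\]
which is summable in $k$.
\end{proof}

\subsection{A Maximal Inequality for Monotone Families}

The next lemma is a continuous-time form of the $2$-uniform convexity of $\ell^r$; cf.\ Pisier~\cite{Pisier.75} and Ball, Carlen and Lieb~\cite{BallCarlenLieb.94}. We include the short proof.

\begin{Lemma}\label{le:lr}
Let $1<r\le2$ and let $v^1,\dots,v^n$ be bounded nonnegative $Q$-martingales. Then
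\[
 (r-1)\,E^Q\int_0^T\Big(\sum_i|Z[v^i]|^r\Big)^{2/r}dK\le E^Q\Big[\Big(\sum_i(v^i_T)^r\Big)^{2/r}\Big].
\]
\end{Lemma}

\begin{proof}
By adding a small constant, we may assume that the $v^i$ are bounded away from zero. Let $V=\sum_i(v^i)^r$. Since $x\mapsto x^{2/r}$ is convex, the drift of $V^{2/r}$ is at least
\[
 (r-1)V^{2/r-1}\sum_i(v^i)^{r-2}|Z[v^i]|^2\,dK .
\]
By H\"older's inequality, $\sum_i|Z[v^i]|^r\le\big(\sum_i(v^i)^{r-2}|Z[v^i]|^2\big)^{r/2}V^{1-r/2}$. It remains to take expectations.
\end{proof}

We shall work with the two functions
\[
 \kappa_0(x)=1-e^{-x},\qquad\kappa_1(x)=1-\frac{1-e^{-x}}x,
\]
both equal to $0$ at $x=0$. For $x>0$, each of them satisfies
\begin{equation}\label{eq:kappa}
 0\le\kappa(x)\le1\wedge x,\qquad1-\kappa(x)\le1/x,\qquad0<x\kappa'(x)\le x\wedge(1/x).
\end{equation}

\begin{Prop}\label{pr:monotone}
Let $\kappa\in\{\kappa_0,\kappa_1\}$ and let $\rho\ge0$ satisfy $E^Q[\rho\sqrt{\log_2\eta}\,]<\infty$. Define $m_t(s)=E^Q_t[\rho\,\kappa(e^{-s}\eta)]$. With suprema taken over rational $s$,
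\[
 \lim_{a\to\infty}\int_0^T\sup_{s\ge a}|Z[m(s)]|^2\,dK=0\quad\text{a.s.}
\]
\end{Prop}

\begin{proof}
Let $\tau$ be a stopping time up to which $E^Q_t[\rho\sqrt{\log_2\eta}\,]$ is bounded. For $j\ge1$, set
\[
 s_j=2^{2^j},\qquad I_j=[s_j,s_{j+1}],\qquad\rho_j=\rho\,(1\wedge e^{-s_j}\eta).
\]
Fix $j$ and let $r=1+2^{-j}$, so that $|I_j|^{1-1/r}\le4$. By \eqref{eq:kappa}, we have $m_T(s_j)\le\rho_j$ and $0\le-\partial_sm_T(s)\le\rho\,e^{-|s-\log\eta|}$. Hence $\|\partial_sm_T\|_{L^r(I_j)}\le2\rho_j$.

Divide $I_j$ into $n$ equal intervals $[y_{i-1},y_i]$ and let $v^i=(m(y_{i-1})-m(y_i))^\tau$. The inequalities of Minkowski and H\"older give
\[
 \Big(\sum_i(v_T^i)^r\Big)^{1/r}\le2\,(|I_j|/n)^{1-1/r}E^Q_\tau[\rho_j]
\]
and
\[
 \sum_i|Z[v^i]|\le n^{1-1/r}\Big(\sum_i|Z[v^i]|^r\Big)^{1/r}.
\]
Lemma~\ref{le:lr} thus bounds $E^Q\int_0^T(\sum_i|Z[v^i]|)^2dK$ by $64\cdot2^jE^Q[E^Q_\tau[\rho_j]^2]$, for every $n$. Moreover, $E^Q\int_0^\tau|Z[m(s_j)]|^2dK\le E^Q[E^Q_\tau[\rho_j]^2]$. Letting $n$ run through the factorials, we obtain
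\[
 E^Q\int_0^\tau\sup_{s\in I_j}|Z[m(s)]|^2\,dK\le C\,E^Q\big[E^Q_\tau[2^{j/2}\rho_j]^2\big].
\]
Finally, $\sum_j2^{j/2}\rho_j\le C\rho\sqrt{\log_2\eta}$. Indeed, we use $\rho_j\le\rho$ if $s_j\le2\log_1\eta$, and $\rho_j\le\rho e^{-s_j/2}$ otherwise. By the choice of $\tau$, the last display is therefore summable in $j$, and the claim follows by localization.
\end{proof}

\section{Convergence}\label{se:conv}

\begin{proof}[Proof of Theorem~\ref{th:A}(i)]
Let $\tau$ be such that $1/Y_t$ and $E^Q_t[\sqrt{\log_2Y_T}\,]$ are at most $n$ on $[0,\tau]$. We have $\sum_{k\ge2}(1\wedge2^{-k}\eta)^2\le C\log_1\eta=C\log_2Y_T$. Minkowski's inequality gives
\[
 \Big(\sum_{k\ge2}E^Q_\tau[1\wedge2^{-k}\eta]^2\Big)^{1/2}\le C\,E^Q_\tau\big[\sqrt{\log_2Y_T}\,\big]\le Cn .
\]
Hence the bounds in Corollary~\ref{co:version} are summable in $k$. By localization, $Z[f(\beta)]\to0$ maximally, and we conclude by \eqref{eq:fto1}.
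\end{proof}

When $Q=Q^E$, we write $G_t=-E^Q_t[\log Y_T]$. Then $Y_T=e^{-G_T}$, and $G=G_0+\hth\sint R$ by \eqref{eq:memm}.

\begin{proof}[Proof of Theorems~\ref{th:B}(i) and~\ref{th:C}(i)]
By completeness, $X_t=E^Q_t[Y_T^{-\beta}]$ is a multiple of a wealth process. We have $X_T^p=Y_TX_T$, so Lemma~\ref{le:f}(iii) gives $f(\beta)^{1/\beta}X^p\le X$; that is, $f(\beta)\le X$. By \eqref{eq:fbounds}, equality holds.

Let $\bar\eta=\log^+(1/Y_T)$ and $g_t(\beta)=E^Q_t[e^{\beta\bar\eta}-1-\beta\bar\eta]$. Since $E^Q[e^{\bar\eta}]\le2$ and $0\le g_t(\beta)\le\beta^2E^Q_t[e^{\bar\eta}]$, Corollary~\ref{co:small} applies to $g$. From $Y_T^{-\beta}=e^{-\beta\eta}+e^{\beta\bar\eta}-1$ we get
\[
 f_t(\beta)=1+\beta E^Q_t[\bar\eta]+g_t(\beta)-E^Q_t[\kappa_0(\beta\eta)].
\]
If the entropy is finite, this can be rewritten as
\[
 f_t(\beta)=1+\beta G_t+g_t(\beta)+\beta E^Q_t[\eta\,\kappa_1(\beta\eta)].
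\]
Note that $\log_2\eta=\log_3Y_T$. We apply Proposition~\ref{pr:monotone} to the last terms, with $\beta=e^{-s}$ and $(\rho,\kappa)=(1,\kappa_0)$ or $(\eta,\kappa_1)$. Rational $s$ suffice because $Z[f]$ and $Z[g]$ are continuous in $\beta$. Thus $Z[f(\beta)]\to0$ maximally in the first case and $Z[f(\beta)]/\beta\to\hth$ maximally in the second.
\end{proof}

For the last positive result, we scale down the exponential optimizer according to its largest past loss. The resulting gains process is of the type introduced by Az\'ema and Yor~\cite{AzemaYor.79}.

\begin{proof}[Proof of Theorem~\ref{th:D}(i)]
Take $Q=Q^E$ and $g(\beta)=f(\beta)-1-\beta G$. This is a convex family of $Q$-supermartingales, and $g\ge0$ by \eqref{eq:fbounds}. Set
\[
 A_t=\sup_{u\le t}G_u^-,\qquad\Xi_t=E^Q_t[e^{h(\eta)}].
\]
As $\eta=G_T^-$, Jensen's inequality gives $e^{h(A_t)}\le\sup_{u\le t}\Xi_u$. Let $\tau$ be a stopping time up to which $|G|+\Xi+Y+1/Y$ is bounded. The family $g$ is uniformly bounded on $[0,\tau]$. By Corollary~\ref{co:small}, it is therefore enough to show that $g(\beta)\le C\beta^{3/2}$ on $[0,\tau]$ for small $\beta$.

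Put $\gamma=-p$ and $n=\log\gamma$, and define
\[
 \phi(a)=1\wedge\frac{4n}{h(a)},\qquad\Phi(a)=\int_0^a\phi(y)\,dy .
\]
Since $1/h$ is integrable, $\Phi(\infty)/n\to0$ as $n\to\infty$, by dominated convergence. We take $\gamma$ so large that $\Phi(\infty)\le n/2$, that $n\le\gamma/2$, and that $\phi(A)=1$ on $[0,\tau]$. The process $A$ increases only when $G+A=0$, so integration by parts yields
\[
 \tG:=G_0+\phi(A)\sint G=\phi(A)(G+A)-\Phi(A)\ge-n/2 .
\]
In particular, $1+\tG/\gamma\ge1/2$ is a multiple of a wealth process. Moreover, $\tG=G$ on $[0,\tau]$.

Fix $t$; the following estimates hold on $\{t\le\tau\}$, with constants independent of $t$ and $\gamma$. If $h(A_T)\le4n$, then $\tG_T=G_T$. If $h(A_T)>4n$ and $G_T\ge h(A_T)/2$, then $\tG_T\ge2n-n/2\ge n$. Let $D$ be the remaining event. Doob's inequality gives $Q[e^{h(A_T)}>y\,|\,\cF_t]\le C/y$ for $y>0$, and so
\[
 P[D|\cF_t]=Y_t\,E^Q_t[e^{G_T}1_D]\le C\,E^Q_t\big[e^{h(A_T)/2}1_{\{h(A_T)>4n\}}\big]\le Ce^{-2n}.
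\]
Adding up the three cases,
\[
 E[e^{-\tG_T}|\cF_t]\le Y_t+e^{-n}+Ce^{n/2-2n}\le Y_t+C/\gamma .
\]
For $x\ge-n$ we have
\[
 e^{-x}\le(1+x/\gamma)^{-\gamma}\le e^{n^2/\gamma}(e^{-x}+e^{-n}).
\]
The upper bound follows from $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ when $x\le n$, and by monotonicity when $x>n$. The submartingale property of $L(1+\tG/\gamma)^p$ now gives
\[
 L_te^{-G_t}\le E\big[(1+\tG_T/\gamma)^{-\gamma}\big|\cF_t\big]\le e^{n^2/\gamma}(Y_t+C/\gamma).
\]
Hence $f_t(\beta)\le\exp(\beta G_t+C\beta n^2/\gamma)$, and $g_t(\beta)\le C\beta^2\log^2(1/\beta)$ for small $\beta$. By path continuity, this holds on all of $[0,\tau]$.
\end{proof}

\section{Divergence}\label{se:div}

\subsection{The Common Construction}

Let $(R,B)$ be a planar Brownian motion under a measure $Q$. We use the augmented filtration of $R$ in the complete examples, and that of $(R,B)$ otherwise. Only $R$ is traded. Each market is specified by a finite random variable $\xi\ge0$, through
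\[
 dP/dQ=e^{-\xi}/E^Q[e^{-\xi}].
\]
By Girsanov's theorem this is a Brownian market, with $Q\in\sM$ and $Y_T\le e^\xi$. We set $F(\beta)=E^Q[e^{-\xi}]^\beta f(\beta)$, so that $F_T(\beta)=e^{-\beta\xi}$ and $\hpi=Z[F]/F$.

For $s<t$, let $\cF^R_{s,t}$ be generated by $\cF_s$ and the increments of $R$ on $[s,t]$, and define $\cF^B_{s,t}$ likewise. The next lemma lets us compute $F$ backwards in time.

\begin{Lemma}\label{le:rules}
Let $s<t$ and let $\zeta\ge0$ be bounded.
\begin{enumerate}
\item We have $E^Q_s[F_t]\le F_s\le E^Q_s[F_t^{1/\beta}]^\beta$. In particular, $0<F\le1$.
\item If $F_t\le\zeta$ and $\zeta$ is $\cF^R_{s,t}$-measurable, then $F_s\le E^Q_s[\zeta]$.
\item If $F_t\ge\zeta$ and $\zeta$ is $\cF^B_{s,t}$-measurable, then $F_s\ge E^Q_s[\zeta^{1/\beta}]^\beta$.
\end{enumerate}
If the hypothesis of (ii) or (iii) holds on an event in $\cF_s$, then so does the conclusion.
\end{Lemma}

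\begin{proof}
Part (i) is Lemma~\ref{le:f}(ii),(iii) with $U=X=1$. For (ii), let $\eps>0$. By martingale representation, $X_u=E^Q_{u\vee s}[\zeta+\eps]/E^Q_s[\zeta+\eps]$ is a wealth process, and it is bounded away from zero. As $1/\beta+p=1$, Lemma~\ref{le:f}(iii) yields
\[
 F_s^{1/\beta}\le E^Q_s[(\zeta+\eps)^{1/\beta}X_t^p]=E^Q_s[\zeta+\eps]^{1/\beta}.
\]
For (iii), the bounded positive martingale $U_u=E^Q_{u\vee s}[\zeta^{1/\beta}+\eps]/E^Q_s[\zeta^{1/\beta}+\eps]$ is orthogonal to $R$. So Lemma~\ref{le:f}(ii) yields
\[
 F_s\ge E^Q_s[\zeta U_t^{1-\beta}]\ge E^Q_s[\zeta^{1/\beta}]\big/E^Q_s[\zeta^{1/\beta}+\eps]^{1-\beta}.
\]
Now let $\eps\to0$. For the last claim, set $\zeta=1$ or $\zeta=0$, respectively, outside the event.
\end{proof}

To \emph{draw} a variable from $R$ on $[s,t]$ means to realize a prescribed $\cF_s$-conditional law under $Q$ as a function of $R_t-R_s$ and of $\cF_s$-measurable parameters; similarly for $B$. Let $T_1=(1+T)/2$. Every example has the following ingredients:
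\begin{itemize}
\item integers $N_j\ge2$, $j\ge1$, with $N_{j+1}\ge4N_j$;
\item $\cF_1$-measurable variables $x_j$ with values in $[e^{2N_j},e^{4N_j}]$;
\item weights $\eps_j=j/\sqrt{\log N_j}$ or $\eps_j=j/\sqrt{N_j}$, where $N_j$ is so large that $\eps_j\le2^{-j-1}$, and $\eps_0=1-\sum_{j\ge1}\eps_j\ge1/2$;
\item an index $J$ with law $(\eps_j)_{j\ge0}$, drawn on $[1,T_1]$, with $\xi=0$ on $\{J=0\}$.
\end{itemize}
Let $\cI_j=\{e^{-k}:k=2N_j,\dots,4N_j\}$. The scales are separated: for $\beta\in\cI_j$,
\begin{equation}\label{eq:separation}
 \beta x_i\le e^{-N_j}\ \text{ if }i<j,\qquad\beta x_i\ge e^{N_j}\ \text{ if }i>j .
\end{equation}
All constants in $O(\cdot)$ below are universal. To show that $(1-p)^\alpha\hpi(p)$ oscillates, where $\alpha\in\{0,1\}$, it is enough to verify that
\begin{equation}\label{eq:criterion}
 \max_{\beta\in\cI_j}\ \pm(-1)^j\beta^{-\alpha}Z[F(\beta)]\to\infty\quad\text{in $Q\otimes dt$-measure on }\Omega\times[0,1]
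\end{equation}
for one fixed choice of the sign. Indeed, we then have a.e.\ convergence along a subsequence of the even $j$ and along one of the odd $j$, and $0<F\le1$.

Three of the four examples use the choice
\begin{equation}\label{eq:gauss}
 \begin{gathered}
 \Gamma^j_t=(-1)^j\sqrt{\log N_j}\int_0^tN_j^{(1-u)/2}\,dR_u,\qquad\eps_j=\frac j{\sqrt{\log N_j}},\\
 \log x_j=3N_j+\big((-N_j)\vee\Gamma^j_1\wedge N_j\big).
 \end{gathered}
\end{equation}

\begin{Lemma}\label{le:gauss}
Assume \eqref{eq:gauss}. Suppose that for all $j$ and $\beta\in\cI_j$, the variable $F_1(\beta)$ is $\cF^R_{0,1}$-measurable and
\[
 \pm\beta^{-\alpha}F_1(\beta)=c_{j,\beta}+\Theta_j(\log(\beta x_j))+O(e^{-N_j}).
\]
Here the sign is fixed, $c_{j,\beta}$ is a constant, and $\Theta_j:\R\to[-1,1]$ is increasing, has a bounded continuous derivative, and satisfies $\Theta_j'\ge c\,\eps_j$ on $[-1,1]$ for some $c>0$ independent of $j$. Then $(1-p)^\alpha\hpi(p)$ oscillates.
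\end{Lemma}

\begin{proof}
Write $N=N_j$ and $m_t(\beta)=E^Q_t[\Theta_j(\log\beta+3N+\Gamma^j_1)]$. By Lemma~\ref{le:rules}(i),(ii), $F(\beta)$ is a $Q$-martingale on $[0,1]$. The variance of $\Gamma^j_1-\Gamma^j_t$ is $\sigma_t^2=N^{1-t}-1$, and $Q[|\Gamma^j_t|>N]\le2e^{-N/2}$ for each $t\le1$. By the It\^o isometry,
\[
 \sum_{\beta\in\cI_j}E^Q\int_0^1\big|\pm\beta^{-\alpha}Z[F(\beta)]-Z[m(\beta)]\big|^2dt\le CNe^{-N/2}\to0 .
\]
Moreover,
\[
 (-1)^jZ_t[m(\beta)]=\sqrt{\log N}\,N^{(1-t)/2}\,E^Q_t\big[\Theta_j'(\log\beta+3N+\Gamma^j_1)\big].
\]
Fix $t<1$; then $\sigma_t\ge1$ for large $j$. If $|\Gamma^j_t|\le N$, there is $\beta\in\cI_j$ with $|\log\beta+3N+\Gamma^j_t|\le1$. For this $\beta$, the argument of $\Theta_j'$ has conditional density at least $e^{-2}/(\sqrt{2\pi}\sigma_t)$ on $[-1,1]$. The last display is then at least $c'\eps_j\sqrt{\log N}=c'j$, with $c'>0$ independent of $j$. This proves \eqref{eq:criterion}.
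\end{proof}

\subsection{Complete Markets}

\begin{proof}[Proof of Theorems~\ref{th:B}(ii) and~\ref{th:C}(ii)]
Let $\alpha=0$ and $\alpha=1$, respectively. In the second case we add $\log_1$ to $\psi$, so that the moment condition includes finite entropy. Use \eqref{eq:gauss} and draw $J$ from $R$. On $\{J=j\}$, $j\ge1$, draw $\xi$ from $R$ on $[T_1,T]$, equal to $x_j$ with probability $x_j^{-\alpha}$ and to $0$ otherwise. Then
\[
 E^Q[\psi(Y_T)]\le\psi(1)+\sum_{j\ge1}\frac j{\sqrt{\log N_j}}\ \sup_{e^{2N_j}\le x\le e^{4N_j}}x^{-\alpha}\psi(e^x).
\]
The supremum is $o(\sqrt{\log N_j})$ as $N_j\to\infty$, so the series converges if $N_j$ grows fast enough. By Lemma~\ref{le:rules}(i),(ii),
\[
 F_1(\beta)=1-\sum_{i\ge1}\eps_ix_i^{-\alpha}(1-e^{-\beta x_i}).
\]
Thus $(-1)^{1-\alpha}\beta^{-\alpha}F_1(\beta)$ equals $\sum_{i\ge1}\eps_i\kappa_\alpha(\beta x_i)$ up to an additive constant. By \eqref{eq:kappa} and \eqref{eq:separation}, Lemma~\ref{le:gauss} applies with $\Theta_j(y)=\eps_j\kappa_\alpha(e^y)$.
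\end{proof}

\subsection{Incomplete Markets: The Limit of $\hpi(p)$}

Here $x_j$ grows with the time at which an untraded signal arrives. Although the signal is unlikely to arrive at all, a very risk averse agent hedges as if it were imminent.

\begin{proof}[Proof of Theorem~\ref{th:A}(ii)]
Let $\eps_j=j/\sqrt{N_j}$, draw $J$ from $R$, and put $\xi=x_J$ on $\{J\ge1\}$. Since $\psi(\exp e^{4N})=o(\sqrt N)$, we have $E^Q[\psi(Y_T)]<\infty$ if $N_j$ grows fast enough.

To define $x_j$, write $N=N_j$. For $k\le N$, let $t_k=k/N$ and $t_k'=t_k-N^{-2}$. For $1\le k\le N$, set $\Delta_k=(-1)^j\sqrt N(R_{t_k'}-R_{t_{k-1}})$, and draw an event $D_k$ of probability $N^{-2}$ from $B$ on $[t_k',t_k]$. Let $\nu$ be the first $k$ for which $D_k$ occurs. If there is none, let $\nu=N+1$, with $\Delta_{N+1}=0$. We define
\[
 \log x_j=2N+\nu+\varphi(\Delta_\nu),\qquad\varphi(y)=1/(1+e^{-y}).
\]
Put $\delta=e^{-N}$ and $c_j=\sum_{0\le i<j}\eps_i$. Lemma~\ref{le:rules}(i),(ii) and \eqref{eq:separation} give
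\[
 |F_1(\beta)-c_j-\eps_je^{-\beta x_j}|\le\delta,\qquad\beta\in\cI_j .
\]

Fix $1\le k\le N$ and $\beta=e^{-2N-k}$. Let $\zeta=c_j+\eps_j\chi(\Delta_k)\in[1/2,1]$, where $\chi=\exp(-e^\varphi)$. We have $F_1\le\zeta+\delta$ on $\{\nu\ge k\}\in\cF_{t_{k-1}}$, and $F_1\ge\zeta-\delta$ on $\{\nu=k\}\in\cF_{t_k}$. We now work on $\{\nu\ge k\}$. Lemma~\ref{le:rules}(i) shows that $F_{t_k'}\le\zeta+\delta$ and $F_{t_k}\ge(\zeta-\delta)1_{D_k}$. By Lemma~\ref{le:rules}(iii),
\[
 F_{t_k'}\ge(\zeta-\delta)N^{-2\beta}\ge\zeta-2\delta .
\]
Let $m_t=E^Q_t[\zeta]$. It follows from Lemma~\ref{le:rules}(i),(ii) that $|F-m|\le2\delta$ on $[t_{k-1},t_k']$. Thus $2\delta-F+m$ is a submartingale with values in $[0,4\delta]$ there. It\^o's formula for its square yields
\[
 E^Q\Big[1_{\{\nu\ge k\}}\int_{t_{k-1}}^{t_k'}|Z[F]-Z[m]|^2\,dt\Big]\le16\,\delta^2 .
\]
The sum of these bounds over $k$ tends to zero as $j\to\infty$. So do $Q[\nu\le N]$ and the total length of the intervals $[t_k',t_k]$.

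For $t\in(t_{k-1},t_k')$, we have $Z_t[m]=(-1)^jj\,E^Q_t[\chi'(\Delta_k)]$, and $\chi'$ is continuous and strictly negative. For $a>1$, the event $\{\sqrt N|R_t-R_{t_{k-1}}|\le a\}$ has probability at least $1-a^{-2}$. On this event,
\[
 -(-1)^jZ_t[m]\ge\frac j2\min_{|y|\le a+1}|\chi'(y)|.
\]
As $a$ is arbitrary, \eqref{eq:criterion} holds with $\alpha=0$.
\end{proof}

\subsection{Incomplete Markets: The Limit of $(1-p)\hpi(p)$}

The last example contains a sequence of bets. The exponential investor runs up a debt in it and is almost certain to recover, unless an untraded event cancels the game. The divergence of $\int da/h(a)$ allows long games without violating~\eqref{eq:hcond}.

\begin{proof}[Proof of Theorem~\ref{th:D}(ii)]
\emph{Step 1: The market.} Use \eqref{eq:gauss} and draw $J$ from $B$. For large $i$, define $b_i\ge1$ by $b_i+h(b_i)=2^{i-1}$. By convexity, $a\le Ch(a)$, and so
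\begin{equation}\label{eq:osgood}
 \sum_{i\ge n}2^{1-i}(b_{i+1}-b_i)\ge\int_{b_n}^\infty\frac{da}{a+h(a)}=\infty .
\end{equation}
We choose the parameters recursively. Given $N_j$, take $n=n_j$ so large that $b_n$ is defined and
\begin{equation}\label{eq:nchoice}
 \sum_{i\ge n}\exp(-e^{-4N_j}2^i)\le e^{-5N_j}.
\end{equation}
For $\theta\in(0,1]$, let
\[
 a_i=\theta(b_{i+1}-b_i),\qquad\varrho_i=1-2^{-i-1}a_i\in[1/2,1).
\]
By \eqref{eq:osgood}, there is $\bar n=\bar n_j$ such that $\prod_{n\le i<\bar n}\varrho_i\le e^{-4N_j}$ for $\theta=1$. We can therefore fix $\theta$, as a function of $x_j$, by requiring
\[
 \prod_{n\le i<\bar n}\varrho_i=1/x_j .
\]
Define $\delta_i\in[0,e^{-2^i}]$ by
\begin{equation}\label{eq:delta}
 e^{-2^i}=\delta_i+(1-\delta_i)\,e^{-\varrho_i2^{i+1}}.
\end{equation}
Finally, take $N_{j+1}$ so large that also $e^{N_{j+1}}\ge\bar n4^{\bar n}$.

On $\{J=j\}$, a game with rounds $i=n,\dots,\bar n-1$ is played on consecutive subintervals of $[T_1,T]$. In the first half of round $i$, the game is \emph{cancelled} with probability $\delta_i$, drawn from $B$. Otherwise, in the second half, the round is \emph{passed} with probability $\varrho_i$, drawn from $R$. The game stops when it is cancelled or a round is not passed. We set $\xi=2^{\bar n}$ if all rounds are passed, and $\xi=0$ otherwise.

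\smallskip
\emph{Step 2: Oscillation.} Let $u_i$ be the value of $F(\beta)$ at the start of round $i$, given that $J=j$ and the game is running. After the game has stopped, $F=1$. Backward induction with Lemma~\ref{le:rules} gives $u_{\bar n}=e^{-\beta2^{\bar n}}$ and
\begin{equation}\label{eq:recursion}
 u_i^{1/\beta}=\delta_i+(1-\delta_i)\,v_i^{1/\beta},\qquad v_i=1-\varrho_i+\varrho_iu_{i+1}.
\end{equation}
Let $\Lambda_j(\beta)=u_n^{1/\beta}\le1$, a function of $x_j$. As $J$ is drawn from $B$,
\[
 F_1(\beta)=\Big(\eps_0+\sum_{j\ge1}\eps_j\Lambda_j(\beta)\Big)^\beta,
\]
which is $\cF^R_{0,1}$-measurable. We need two estimates for $\Lambda_j$. First, \eqref{eq:recursion} implies $v_i\le u_i\le v_i+\delta_i^\beta$, and therefore
\begin{equation}\label{eq:est1}
 0\le u_n-(1-1/x_j)\le\sum_{i\ge n}e^{-\beta2^i}.
\end{equation}
Second, let $l_i=-\beta^{-1}\log u_i\in[0,2^{\bar n}]$. Hoeffding's lemma shows that $-\beta^{-1}\log v_i$ differs from $\varrho_il_{i+1}$ by at most $\beta4^{\bar n}$. The map $y\mapsto-\log(\delta_i+(1-\delta_i)e^{-y})$ is $1$-Lipschitz. Comparing \eqref{eq:recursion} with \eqref{eq:delta}, we get $|l_i-2^i|\le|l_{i+1}-2^{i+1}|+\beta4^{\bar n}$, and hence
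\begin{equation}\label{eq:est2}
 |\Lambda_j(\beta)-e^{-2^n}|\le\beta\,\bar n4^{\bar n}.
\end{equation}

Now let $\beta\in\cI_j$. For $1\le k<j$, \eqref{eq:est2} gives $\Lambda_k=e^{-2^{n_k}}+O(e^{-N_j})$. For $k>j$, \eqref{eq:est1} and \eqref{eq:separation} give $1\ge\Lambda_k\ge1-1/(\beta x_k)\ge1-e^{-N_j}$. For $k=j$, note that $y\mapsto y^{1/\beta}$ is $e^{4N_j}$-Lipschitz on $[0,1]$, and that $0\le e^{-y/\beta}-(1-y)^{1/\beta}\le\beta$ there. So \eqref{eq:est1} and \eqref{eq:nchoice} give $\Lambda_j=e^{-1/(\beta x_j)}+O(e^{-N_j})$. Since $y^\beta=1+\beta\log y+O(\beta^2)$ on $[1/2,1]$, we arrive at
\[
 \beta^{-1}F_1(\beta)=\beta^{-1}+\log\big(c_j+\eps_je^{-1/(\beta x_j)}\big)+O(e^{-N_j})
\]
with a constant $c_j\in[1/2,1-\eps_j]$. Lemma~\ref{le:gauss} applies with $\alpha=1$ and $\Theta_j(y)=\log(c_j+\eps_j\exp(-e^{-y}))$. Thus $(1-p)\hpi(p)$ oscillates.

\smallskip
\emph{Step 3: A candidate for $Q^E$.} Attach a score to the game. It is $2^i$ at the start of round $i$, it is $\varrho_i2^{i+1}$ in the middle of that round, and it is $2^{\bar n}$ once all rounds are passed. It is $0$ if the game has stopped or $J=0$. The final score is $\xi$.

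Let $V_T$ be the sum of the changes of the score over the second halves of the rounds. In round $i$ this change is $a_i$ if the round is passed and $a_i-2^{i+1}$ if not, so it has conditional mean zero. Hence $V_T$ is the terminal value of a stochastic integral $V$ with respect to $R$, which vanishes on $[0,T_1]$ and is bounded on each set $\{J=j\}$. Define
\[
 d\tQ/dQ=c_0^{-1}e^{V_T-\xi},\qquad c_0=\eps_0+\sum_{j\ge1}\eps_je^{-2^{n_j}}\ge1/2 .
\]
This is the product of $c_0^{-1}e^{-\ell}$, where $\ell$ is the score at time $T_1$, and of the factors $e^{-\Delta}$, where $\Delta$ runs through the changes of the score over the first halves. By the choice of $c_0$ and by \eqref{eq:delta}, all factors have conditional mean one. They are all drawn from $B$, and there are finitely many on each $\{J=j\}$. So $\tQ$ is a probability measure whose density process is orthogonal to $R$; that is, $\tQ\in\sM$. Moreover,
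\[
 d\tQ/dP=c_*e^{V_T},\qquad c_*=E^Q[e^{-\xi}]/c_0\le2 .
\]

\smallskip
\emph{Step 4: Verification of \eqref{eq:hcond}.} Let $D_i$ be the event that the game is cancelled in round $i$, or that all rounds are passed and $\bar n_J=i$. Since $\delta_i\le e^{-2^i}$ and $E^Q[e^{-\xi}]\ge1/2$, we have $P[D_i]\le2e^{-2^i}$. On $D_i$ we have $V_T\le b_i-b_{n_J}\le b_i-1$, and so $d\tQ/dP\le e^{b_i}$. If round $i$ is not passed, then $V_T\le b_{i+1}-2^{i+1}\le0$. Thus $d\tQ/dP\le2$ outside $\bigcup_iD_i$, and
\[
 E^{\tQ}\big[\exp h\big(\log^+(d\tQ/dP)\big)\big]\le e^{h(1)}+2\sum_ie^{-2^i}e^{b_i+h(b_i)}=e^{h(1)}+2\sum_ie^{-2^{i-1}}<\infty .
\]
In particular, $\tQ\in\sM^{ent}$.

It remains to see that $\tQ=Q^E$. Let $Q'\in\sM^{ent}$. Since $e^{V_T}\in L^1(P)$, Young's inequality gives $V_T^+\in L^1(Q')$. Each process $1_{\{J=j\}}V$ is a bounded $Q'$-local martingale, and summing over $j$ yields $E^{Q'}[V_T]=0$. Therefore $H(Q'|P)=H(Q'|\tQ)+\log c_*$, which is minimal for $Q'=\tQ$.
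\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AzemaYor.79}
J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de Skorokhod. In \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math.\ 721, pages 90--115. Springer, 1979.

\bibitem{BallCarlenLieb.94}
K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115:463--482, 1994.

\bibitem{CarassusRasonyi.07}
L.~Carassus and M.~R\'asonyi. Optimal strategies and utility-based prices converge when agents' preferences do. \emph{Math. Oper. Res.}, 32:102--117, 2007.

\bibitem{Frittelli.00}
M.~Frittelli. The minimal entropy martingale measure and the valuation problem in incomplete markets. \emph{Math. Finance}, 10:39--52, 2000.

\bibitem{GranditsRheinlander.02}
P.~Grandits and T.~Rheinl\"ander. On the minimal entropy martingale measure. \emph{Ann. Probab.}, 30:1003--1038, 2002.

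\bibitem{JouiniNapp.04}
E.~Jouini and C.~Napp. Convergence of utility functions and convergence of optimal strategies. \emph{Finance Stoch.}, 8:133--144, 2004.

\bibitem{KabanovStricker.02}
Yu.~Kabanov and C.~Stricker. On the optimal portfolio for the exponential utility maximization: remarks to the six-author paper. \emph{Math. Finance}, 12:125--134, 2002.

\bibitem{KardarasZitkovic.11}
C.~Kardaras and G.~\v Zitkovi\'c. Stability of the utility maximization problem with random endowment in incomplete markets. \emph{Math. Finance}, 21:313--333, 2011.

\bibitem{ManiaTevzadze.03}
M.~Mania and R.~Tevzadze. A unified characterization of $q$-optimal and minimal entropy martingale measures by semimartingale backward equations. \emph{Georgian Math. J.}, 10:289--310, 2003.

\bibitem{MochaWestray.13}
M.~Mocha and N.~Westray. The stability of the constrained utility maximization problem: a BSDE approach. \emph{SIAM J. Financial Math.}, 4:117--150, 2013. arXiv:1107.0190.

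\bibitem{Nutz.10}
M.~Nutz. The opportunity process for optimal consumption and investment with power utility. \emph{Math. Financ. Econ.}, 3:139--159, 2010. arXiv:0912.1879.

\bibitem{Nutz.12}
M.~Nutz. Risk aversion asymptotics for power utility maximization. \emph{Probab. Theory Related Fields}, 152:703--749, 2012. arXiv:1003.3582.

\bibitem{Pisier.75}
G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.

\bibitem{Shashiashvili.05}
K.~Shashiashvili and M.~Shashiashvili. Estimation of the derivative of the convex function by means of its uniform approximation. \emph{J. Inequal. Pure Appl. Math.}, 6(4), Article 113, 2005.

\bibitem{Xing.17}
H.~Xing. Stability of the exponential utility maximization problem with respect to preferences. \emph{Math. Finance}, 27:38--67, 2017. Numbering as in arXiv:1205.6160.

\end{thebibliography}

\end{document}
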